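# THE LEAST DEGREE IS NEVER THE ONLY ONE MISSED BY THE IDENTIFIABLE SUPERSETS OF A RECURSIVE FUNCTION SET

Claude

*Autonomous unpublished manuscript*

Klette [6] measured the complexity of an identifiable set of recursive functions by the 1-degrees of the index sets of its identifiable supersets. The least possible degree is the $\Pi_2$-complete one, and for finitely identifiable sets he showed that it is always attained. This paper treats two questions on identification in the limit:

(A) For which sets is the least degree attained?

(B) Can the least degree be missing while all other degrees of identifiable sets below Klette's upper bound are attained?

We answer (A) by a condition on the size of the final hypotheses and on the time of convergence. The answer to (B) is no: there are two non-least degrees that cannot both be attained without the least one. If index sets are compared by limiting recursive reductions, three suitable degrees have this effect and two never do. For degrees generated by $\Sigma_2$ sets alone, the answer to (B) is yes.

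## 1. Introduction

We use the notation of [6] and [11]. Thus $\varphi$ is a Gödel numbering, $\mathcal R$ is the set of unary recursive functions, and $g^t$ codes $g(0),\dots,g(t)$. The code $\varphi_z^t$ is defined iff $\varphi_z(0),\dots,\varphi_z(t)$ are.

A *strategy* is a recursive function $F$. If $\lim_t F(g^t)$ exists, it is denoted by $F(g)$, and $t_F(g)$ is the least $t$ from which on $F(g^t)$ is constant. Put
$$L(F)=\{g\in\mathcal R\mid F(g)\text{ exists and }\varphi_{F(g)}=g\}.$$
The class GN of *identifiable* sets consists of the subsets of the sets $L(F)$. It contains the set $U_1$ of all functions which are zero almost everywhere. The *index set* of $U$ is $\Omega U=\{z\mid\varphi_z\in U\}$. The set $\Theta N=\Omega\mathcal R$ is $\Pi_2$-complete, and Bound is the set of bounded recursive functions.

Lewis [9] proved the first and Klette [6] the other two of the following statements:

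(1) If $\emptyset\ne V\subseteq\mathcal R$, then $\Theta N\le_1\Omega V$.

(2) Every nonempty $L(F)$ satisfies $\Omega L(F)\le_1\Omega\mathrm{Bound}$.

(3) Every finitely identifiable set has a finitely identifiable superset with index set in $\Pi_2$.

Brandt [2] studied such upper bounds for identifiable supersets of sets of partial functions. Klette's spectrum collects the degrees of those sets whose index set is reducible to that of each identifiable superset. Here we fix one set and ask which degrees its supersets can have together.

**Definition 1.** For $U\in\mathrm{GN}$ let
$$\mathrm{Ext}(U)=\{d_1(\Omega V)\mid U\subseteq V\in\mathrm{GN}\ \&\ V\neq\emptyset\}.$$
A degree is *admissible* if it is $d_1(\Omega V)$ for a nonempty $V\in\mathrm{GN}$ with $\Omega V\le_1\Omega\mathrm{Bound}$. A set $V$ is *plain* if $V\in\mathrm{GN}$ and $\Omega V\in\Pi_2$.

By (1), the least admissible degree is $\mathbf o=d_1(\Theta N)$, and $\mathbf o\in\mathrm{Ext}(U)$ iff $U$ has a plain superset.

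**Example 1.** For $\emptyset\neq X\subseteq N$ let $H(X)=\{x0^\omega\mid x\in X\}$ and $\mathbf d(X)=d_1(\Omega H(X))$. We have $\mathbf d(X)=\mathbf o$ iff $X\in\Pi_2$. By (4) below, $\mathbf d(X)$ is admissible whenever $X$ is the intersection of a $\Pi_2$ set and a $\Sigma_2$ set.

Question (B) has a counterpart for the copies of a countable structure. Richter [10] showed that these need not have a least Turing degree. Slaman [12] and Wehner [13] found structures with copies in exactly the nonzero degrees. We show that the first phenomenon occurs for identifiable supersets (Conclusion 3) and the second does not (Conclusion 1).

Let $K$ be the halting set. Write $A\le_{\lim}B$ if $A=f^{-1}(B)$ for a total $K$-recursive, that is, limiting recursive, function $f$.

A *counter* is a function $\theta:N\to N\cup\{\infty\}$ which is the limit of a recursive approximation $\theta(n)[s]$, nondecreasing in $s$. The relation $\theta(n)\le s$ is decidable in $K$. The $\Sigma_2$ sets are exactly the sets $\{n\mid\theta(n)<\infty\}$. We need two elementary facts.

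(4) $A\le_1\Omega\mathrm{Bound}$ iff $A=\{z\in P\mid\theta(z)<\infty\}$ for some $P\in\Pi_2$ and some counter $\theta$.

(5) If $W\subseteq\mathcal R$, $P\in\Pi_2$ and $\psi$ is partial recursive, then $P\cap\psi^{-1}(\Omega W)\le_1\Omega W$.

Indeed, $\Omega\mathrm{Bound}$ has the form stated in (4), and preimages preserve this form. For the two reductions, let $k$ reduce $P$ to $\Theta N$. Let $\varphi_{f(z)}(s)$ wait for $\varphi_{k(z)}(s)$ to converge, and then equal $\theta(z)[s]$ or $\varphi_{\psi(z)}(s)$, respectively.

Finally, say that $F$ *settles on $z$ at $t$* if $\varphi_z^t$ is defined and $F(\varphi_z^s)=F(\varphi_z^t)$ for all $s\ge t$ for which $\varphi_z^s$ is defined. This relation is decidable in $K$.

## 2. Plain sets

The case $C=K$ of the following theorem answers (A). The strategies in it use no oracle.

**Theorem 1.** *Let $U\subseteq\mathcal R$ and $K\le_T C$. The following are equivalent:*

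(a) *$U$ has an identifiable superset $V$ such that $N-\Omega V$ is recursively enumerable in $C$;*

(b) *there are a strategy $F$ with $U\subseteq L(F)$ and a total $C$-recursive function $b$ such that, for all $g\in U$ and all $z$,*
$$\varphi_z^{\,b(F(g))}=g^{\,b(F(g))}\quad\text{implies}\quad F(g)+t_F(g)\le b(z).\tag{6}$$

Bounds on $F(g)$ in terms of the indices of $g$ were introduced by Freivalds [3]. Limiting recursive bounds were studied by Ambainis, Case, Jain and Suraj [1]. In (6) the bound must also hold for programs that compute only a long initial segment of $g$. This makes a difference (Conclusion 4).

*Proof.* (a) ⇒ (b). Let $V\subseteq L(F)$. Given $z$, enumerate $N-\Omega V$ and simultaneously search for the least $t$ at which $F$ settles on $z$. Either $z$ is enumerated or $t$ is found. Hence there is a total $C$-recursive $u$ with
$$u(z)=F(\varphi_z)+t_F(\varphi_z)\quad\text{for } z\in\Omega V.$$

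Given $a$, enumerate $N-\Omega V$ again and simultaneously search for an $x$ with the following property: $\varphi_a^x$ is defined, and $\varphi_z^x$ is undefined or different from $\varphi_a^x$ for every $z$ with $z+u(z)<u(a)$. If $a\in\Omega V$, none of these finitely many $z$ is an index of $\varphi_a$, so $x$ exists. Put $v(a)=x$ if $x$ is found first, and $v(a)=0$ if $a$ is enumerated first.

Let $b(z)=z+u(z)+v(z)$. Suppose $g\in U$, $a=F(g)$ and $\varphi_z^{b(a)}=g^{b(a)}$. By the choice of $v(a)$ we have $u(a)\le z+u(z)\le b(z)$, which is (6).

(b) ⇒ (a). Condition (6) remains true when $b$ is increased, so assume $b(z)\ge z$. Let $V$ consist of all $g\in L(F)$ which satisfy (6) for every $z$. Then $U\subseteq V\in\mathrm{GN}$.

We have $z\in\Omega V$ iff $\varphi_z$ is total, $F$ settles on $z$ at some $t\le b(z)$, and the following hold for the least such $t$ and $a=F(\varphi_z^t)$:

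- $\varphi_a=\varphi_z$;
- every $y<a+t$ with $\varphi_y^{b(a)}=\varphi_z^{b(a)}$ satisfies $a+t\le b(y)$.

Totality and equality are $\Pi_2$ conditions, and the rest is decidable in $C$. So $N-\Omega V$ is recursively enumerable in $C$. ∎

## 3. Prescribed degrees

Among the degrees $\mathbf d(Y)$ with $Y\in\Sigma_2$, every nonempty pattern that is closed upwards under Turing reducibility over $K$ occurs.

**Theorem 2.** *Let $\mathcal S$ be a nonempty family of $\Sigma_2$ sets such that $X\in\mathcal S$, $Y\in\Sigma_2$ and $X\le_T Y\oplus K$ imply $Y\in\mathcal S$. Then there is a set $U\subseteq U_1$ such that, for every nonempty $Y\in\Sigma_2$,*
$$\mathbf d(Y)\in\mathrm{Ext}(U)\quad\text{iff}\quad Y\in\mathcal S.$$

For $\mathcal S=\Sigma_2-\Pi_2$, the only one of these degrees missing from $\mathrm{Ext}(U)$ is $\mathbf o$. For arbitrary admissible degrees we obtain a result on pairs.

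**Theorem 3.** *Let $A_0,A_1\le_1\Omega\mathrm{Bound}$ be index sets of identifiable sets, neither of them in $\Pi_2$. Then there is a set $U$ of the form $L(F)$ which has no plain superset, but has supersets $V_0,V_1\subseteq U_1$ with $\Omega V_0\equiv_1A_0$ and $\Omega V_1\equiv_{\lim}A_1$.*

Both proofs use one construction. It diagonalizes against small programs, as in Kinber's proof that nearly minimal identification is restrictive [5].

**Lemma 1.** *Let $\alpha,\delta$ be counters. There are a recursive function $r$, a total $K$-recursive function $c$ and, for each $p$ with $\alpha(p)<\infty$, a function $g_p\in U_1$ with $g_p(0)=p+1$, such that:*

(i) *$\varphi_{c(p,s)}=g_p$ whenever $\alpha(p)\le s$;*

(ii) *$\varphi_{r(p)}(x)=g_p(x)$ for all $x<\delta(p)$;*

(iii) *if $\delta(p)<\infty$, then every index of $g_p$ is at least $\alpha(p)$.*

*Proof.* Start with the string $\sigma$ whose only entry is $p+1$. At stage $s$ look for an uncancelled $z<\alpha(p)[s]$ such that $\varphi_z(|\sigma|)$ converges within $s$ steps. If there is one, cancel the least such $z$ and append $\varphi_z(|\sigma|)+1$ to $\sigma$. If there is none and $|\sigma|<\delta(p)[s]$, append $0$. Otherwise do nothing. Let $\varphi_{r(p)}$ be the union of all these strings.

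If $\alpha(p)<\infty$, there are finitely many cancellations. Put $g_p=\sigma0^\omega$, with $\sigma$ taken at a stage after which there are none. With oracle $K$ one can test whether $\alpha(p)\le s$ and, if so, find such a stage. This gives (i).

The union of the strings is an initial part of $g_p$ of length at least $\delta(p)$, which gives (ii). If $\delta(p)$ is finite too, the union is a finite string $\sigma$. Then every $z<\alpha(p)$ has been cancelled or has $\varphi_z(|\sigma|)$ undefined, which gives (iii). ∎

Put $G(Z)=\{g_p\mid p\in Z\ \&\ \alpha(p)<\infty\}$. Let $T$ be the $\Pi_2$ set of all $z$ such that $\varphi_z$ is total, $\varphi_z(0)=p+1$ for some $p$, and
$$\forall s\,[\alpha(p)\le s\to\varphi_z=\varphi_{c(p,s)}].$$
Then $z\in\Omega G(Z)$ iff $z\in T$ and the number $p=\varphi_z(0)-1$ satisfies $p\in Z$ and $\alpha(p)<\infty$. Let $T'$ be the $\Pi_2$ set of indices of the functions $0y0^\omega$, $y\in N$.

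**Lemma 2.** *Let $W\subseteq\mathcal R$, let $\psi$ be partial recursive, and let $\delta$ be finite on $Z=\psi^{-1}(\Omega W)$. Then $\Omega G(Z)\le_1\Omega W$, and $V=G(Z)\cup\{0y0^\omega\mid y\in\Omega W\}$ satisfies $\Omega V\equiv_1\Omega W$.*

*Proof.* By (iii), the condition $\alpha(p)<\infty$ in the description of $\Omega G(Z)$ may be replaced by $\alpha(p)\le z$, which is decidable in $K$. Now (5) gives the first assertion.

For $\Omega V\le_1\Omega W$, apply (5) to the set
$$T'\cup\{z\in T\mid\alpha(\varphi_z(0)-1)\le z\}$$
and to the function which maps $z$ to $\varphi_z(1)$ if $\varphi_z(0)=0$, and to $\psi(\varphi_z(0)-1)$ if $\varphi_z(0)>0$. For the converse, map $y$ to an index of $0y0^\omega$. ∎

**Lemma 3.** *Let $\delta$ be finite on $Z$, and let $G(Z)$ satisfy Theorem 1(a) for $C$. Then there are total $C$-recursive functions $h,h'$ such that, for $p\in Z$,*
$$h(p)<\alpha(p)<\infty\quad\text{implies}\quad\delta(p)\le h'(p,\alpha(p)).$$

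*Proof.* Take $F$ and $b$ from Theorem 1, with $b$ nondecreasing. Put $h(p)=b(r(p))$ and $h'(p,s)=b(b(c(p,s)))$.

Let $p\in Z$ and $\alpha(p)<\infty$. By (i) and (6), $F(g_p)\le b(c(p,\alpha(p)))$. If $\delta(p)>h'(p,\alpha(p))$, then $\delta(p)>b(F(g_p))$, so by (ii) the premise of (6) holds for $z=r(p)$. Together with (iii), this gives $\alpha(p)\le F(g_p)\le h(p)$. ∎

*Proof* (Theorem 2). Let $\theta_0,\theta_1,\dots$ be a uniform sequence of counters such that $S_e=\{m\mid\theta_e(m)<\infty\}$ runs through all $\Sigma_2$ sets. Let $\theta^*$ be a counter which is finite exactly on $\emptyset''$. Read each $p$ as a pair $\langle n,E\rangle$, where $E$ is a nonempty finite function from $N$ to $N$. Apply Lemma 1 to
$$\alpha(p)=\theta^*(n),\qquad\delta(p)=\min\{\theta_e(E(e))\mid e\in\operatorname{domain}E\}.$$
The counter $\delta$ is finite on each of the sets $Z_e=\{\langle n,E\rangle\mid E(e)\text{ is defined and lies in }S_e\}$.

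**Lemma 4.** *Let $I$ be finite and nonempty. If $G(\bigcap_{e\in I}Z_e)$ satisfies Theorem 1(a) for $C$, then $S_e\le_TC$ for some $e\in I$.*

*Proof.* We may assume $\emptyset''\not\le_TC$. Take $h,h'$ from Lemma 3. For each $E$ with domain $I$ there is an $n$ with $h(\langle n,E\rangle)<\theta^*(n)<\infty$, since otherwise $h$ and $K$ would decide $\emptyset''$. Find such an $n$ with oracle $C$, and put $B(E)=h'(\langle n,E\rangle,\theta^*(n))$. Then $B$ is total and $C$-recursive, and
$$\min_{e\in I}\theta_e(E(e))\le B(E)\quad\text{for all }E\in\prod_{e\in I}S_e.\tag{7}$$

Replace $I$ by a minimal nonempty subset for which a function $B$ with these properties exists, and fix $e\in I$. If $I=\{e\}$, then (7) gives $S_e\le_TC$.

Otherwise let $J=I-\{e\}$. By minimality, for each $m$ there is an $E'\in\prod_{j\in J}S_j$ such that $E=E'\cup\{(e,m)\}$ satisfies
$$\min_{j\in J}\theta_j(E'(j))>B(E).$$
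The sets $S_j$ are recursively enumerable in $K$, so such an $E'$ can be found with oracle $C$. By (7), $m\in S_e$ iff $\theta_e(m)\le B(E)$. ∎

Let $e_0,e_1,\dots$ list all $e$ with $S_e\in\mathcal S$. Let $V_0,V_1,\dots$ list all $V\in\mathrm{GN}$ such that $\Omega V\le_1\Omega H(Y)$ for some nonempty $Y\in\Sigma_2-\mathcal S$. The second list is countable and may be empty.

For such $V$ and $Y$, the set $N-\Omega V$ is recursively enumerable in $Y\oplus K$, and $Y\oplus K$ computes no member of $\mathcal S$. By Lemma 4 we can therefore choose, for each $V_k$,
$$g_{p_k}\in G(Z_{e_0}\cap\dots\cap Z_{e_k})-V_k.$$
Let $U$ be the set of these functions. No $V_k$ contains $U$, so $\mathbf d(Y)\notin\mathrm{Ext}(U)$ for $Y\notin\mathcal S$.

Now let $Y=S_{e_j}\ne\emptyset$. Then $U\subseteq G(Z)$ for $Z=Z_{e_j}\cup\{p_k\mid k<j\}$, and $\delta$ is finite on $Z$. Let $\psi$ map the $p_k$ with $k<j$ to a fixed element of $\Omega H(Y)$. Let it map any other $\langle n,E\rangle$ with $E(e_j)$ defined to an index of $E(e_j)0^\omega$. Then $Z=\psi^{-1}(\Omega H(Y))$, and Lemma 2 gives $\mathbf d(Y)\in\mathrm{Ext}(U)$. ∎

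*Proof* (Theorem 3). By (4) there are $P\in\Pi_2$ and counters $\eta,\theta,\rho$ with
$$A_0=\{m\in P\mid\eta(m)<\infty\},\qquad A_1=\{n\mid\theta(n)<\infty\ \&\ \rho(n)=\infty\}.$$
Apply Lemma 1 to
$$\alpha(\langle n,m\rangle)=\theta(n),\qquad\delta(\langle n,m\rangle)=\min\{\eta(m),\rho(n)\}.$$
Let $Z=\{\langle n,m\rangle\mid m\in A_0\}$ and $U=G(Z)$. Lemma 2 provides $V_0$ and shows that $\Omega U\le_1A_0$.

*The set $V_1$.* Put $V_1=G(N)\cup\{0y0^\omega\mid y\in A_1\}$. Clearly $A_1\le_1\Omega V_1$. For $z\in T$ with $\varphi_z(0)=\langle n,m\rangle+1$ we claim that
$$z\in\Omega V_1\quad\text{iff}\quad\theta(n)\le z\ \text{ or }\ n\in A_1.$$
The left side is equivalent to $\theta(n)<\infty$, so it follows from the right side. Conversely, if $z<\theta(n)<\infty$, then (iii) gives $\delta(\langle n,m\rangle)=\infty$. Hence $\rho(n)=\infty$ and $n\in A_1$.

Thus $\Omega V_1=\{z\in T\cup T'\mid\chi(z)\in A_1\}$ for a total $K$-recursive function $\chi$. By (5), $(T\cup T')\times A_1\le_1A_1$. Therefore $\Omega V_1\le_{\lim}A_1$.

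*$U$ has no plain superset.* Suppose it has one, and take $K$-recursive $h,h'$ from Lemma 3. Given $m$, search with oracle $K$ for an $n$ such that
$$h(\langle n,m\rangle)<\theta(n)<\infty\quad\text{and}\quad\rho(n)>h'(\langle n,m\rangle,\theta(n)).$$
If there were none, $A_1$ would be the $\Pi_2$ set $\{n\mid\theta(n)\le h(\langle n,m\rangle)\ \&\ \rho(n)=\infty\}$. So the search ends, and we put $B(m)=h'(\langle n,m\rangle,\theta(n))$. For $m\in A_0$, Lemma 3 gives $\eta(m)\le B(m)$. Hence $A_0=\{m\in P\mid\eta(m)\le B(m)\}\in\Pi_2$, a contradiction.

*$U$ has the form $L(F)$.* By (4), write $\Omega U=\{a\in P'\mid\theta'(a)<\infty\}$. On input $g^t$, compute a canonical index $a$ of $g(0)\dots g(t)0^\omega$, depending only on this function. Output a program which computes $\varphi_a$ if $a\in P'$ and is not total otherwise. Choose this program as a one-one function of the pair $(a,\theta'(a)[t])$.

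This strategy $F$ converges on $g$ iff $g\in U_1$ and its canonical index $a$ has $\theta'(a)<\infty$. The limit is correct iff $a\in P'$. So $L(F)=U$. ∎

## 4. Unavoidable degrees

In Theorem 3 the relation $\equiv_{\lim}$ cannot be replaced by $\equiv_1$, and a third set cannot be added.

**Theorem 4.** *There are index sets $A_0,A_1,A_2\le_1\Omega\mathrm{Bound}$ of identifiable sets, none of them in $\Pi_2$, such that for all $V_0,V_1,V_2\in\mathrm{GN}$:*

(a) *if $\Omega V_i\le_{\lim}A_i$ for $i=0,1,2$, then $V_0\cap V_1\cap V_2$ has a plain superset;*

(b) *if $\Omega V_i\le_1A_i$ for $i=0,1$, then $V_0\cap V_1$ has a plain superset.*

*Proof.* We first construct three sets in which each element certifies the smaller ones. We then give a method for obtaining plain supersets and apply it twice.

The complements of the three sets form Kalimullin pairs relative to $K$. This notion is due to Kalimullin [4]: two sets form such a pair if some recursively enumerable set contains their product and avoids the product of their complements.

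**Lemma 5.** *There are pairwise disjoint $\Pi_2$ sets $M_0,M_1,M_2$ and a function $\tau:N\to N\cup\{\infty\}$, with $\tau(m)\le s$ decidable in $K$, which have the following properties. Here $X_i=\{m\in M_i\mid\tau(m)<\infty\}$, $M=\bigcup M_i$ and $X=\bigcup X_i$.*

(I) *No $X_i$ is in $\Pi_2$.*

(II) *If $m\in X$ and $m<m'\in M$, then $\tau(m)<m'$.*

(III) *For each total $K$-recursive $\beta$, all but finitely many $m\in X$ satisfy $\beta(\tau(m))<m'$ whenever $m<m'\in M$.*

*Proof.* We use a finite injury construction with oracle $K$. Let $\beta_0,\beta_1,\dots$ be the partial $K$-recursive functions, with the convention that a value obtained within $s$ steps is less than $s$. Requirement $k=3e+i$, where $i\le2$, is $X_i\ne N-\operatorname{domain}\beta_e$.

At stage $s$, the least $k=3e+i$ to which one of the following cases applies acts.

1. It has no witness. It then takes $s$ as its witness.
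2. Its witness $m$ is not yet accepted, and $\beta_e(m)$ converges within $s$ steps. It then accepts $m$, and we set $\tau(m)=s$.
3. Its witness $m$ is accepted, and for some $j\le k$ the pair $(j,m)$ is unmarked and $\beta_j(\tau(m))$ converges within $s$ steps. It then marks one such pair.

In every case, the witnesses of all requirements $k'>k$ are discarded. Put $\tau(m)=\infty$ if $m$ is never accepted.

Once the smaller requirements have stopped acting, $k$ acts at most $k+3$ times. So each requirement has a final witness. Let $M_i$ be the set of final witnesses of the requirements $3e+i$. A number $m$ lies in $M_i$ iff such a requirement takes it at stage $m$ and it is never discarded. Hence $M_i\in\Pi_2$.

The final witness of $3e+i$ lies in $X_i$ iff it lies in the domain of $\beta_e$. This proves (I).

Let $m<m'$ be the final witnesses of $k$ and $k'$. Then $k<k'$, and $k$ acts at no stage $s\ge m'$. If $m\in X$, it was therefore accepted before stage $m'$, which proves (II). If moreover $j\le k$ and $\beta_j$ is total, then $(j,m)$ was marked before stage $m'$. Hence $\beta_j(\tau(m))<m'$, which proves (III). ∎

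Put $A_i=\Omega H(X_i)$. By Example 1, $A_i\le_1\Omega\mathrm{Bound}$ and $A_i\notin\Pi_2$.

Given finitely many sets $V_i\subseteq L(F_i)$, define their *joint strategy* $F$ as follows. On $g^t$ it outputs $F_i(g^t)$ for that $i$ whose current hypothesis has been unchanged longest, taking the least $i$ in case of a tie.

The time of the latest change is eventually constant for a convergent $F_i$ and tends to infinity for a divergent one. So if some $F_i$ converges on $g$, then $F$ converges to the limit of one of the convergent $F_i$. In particular, $F$ converges on $\bigcup V_i$ and identifies $\bigcap V_i$.

**Lemma 6.** *Let $F$ be the joint strategy, and let $P,Q\in\Pi_2$ satisfy $\bigcap\Omega V_i\subseteq P$ and $Q\subseteq\bigcup\Omega V_i$. Suppose that $z\in Q$ whenever $\varphi_z\in L(F)$ and $F(\varphi_z)\in P$. Then $\bigcap V_i$ has a plain superset.*

*Proof.* The set $V=\{g\in L(F)\mid F(g)\in P\}$ is an identifiable superset of $\bigcap V_i$. For $z\in Q$, the function $\varphi_z$ is total and $F$ converges on it. Hence $z\in\Omega V$ iff $z\in Q$ and
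$$\forall t\,\forall a\,[F\text{ settles on }z\text{ at }t\ \&\ a=F(\varphi_z^t)\ \to\ a\in P\ \&\ \varphi_a=\varphi_z].$$
This is a $\Pi_2$ condition. ∎

Let $f_i$ be the given reduction of $\Omega V_i$ to $A_i$. Put
$$\psi_i(z)=\varphi_{f_i(z)}(0),\qquad P_i=\{z\mid\varphi_{f_i(z)}\in H(M_i)\}.$$
Then $P_i\in\Pi_2$, the function $\psi_i$ maps $P_i$ into $M_i$, and
$$z\in\Omega V_i\quad\text{iff}\quad z\in P_i\ \&\ \tau(\psi_i(z))<\infty.\tag{8}$$
The domain and the values of $\psi_i$ are computable from $K$. For $i\ne j$ let
$$P_{ij}=\{z\in P_i\cap P_j\mid\tau(\psi_i(z))\le\psi_j(z)\ \text{ or }\ \tau(\psi_j(z))\le\psi_i(z)\}.$$
This set is in $\Pi_2$. Since $X_i$ and $X_j$ are disjoint, (II) and (8) give
$$\Omega V_i\cap\Omega V_j\subseteq P_{ij}\subseteq\Omega V_i\cup\Omega V_j.\tag{9}$$

*Part* (a). Let $P=P_{01}\cap P_{02}\cap P_{12}$ and $Q=P_{01}\cup P_{02}\cup P_{12}$. The two inclusions required in Lemma 6 follow from (9). If some index of $g$ lies in $P$, then by (9) $g$ belongs to at least two of the three sets $V_i$. By (9) again, every index of $g$ lies in $Q$. So Lemma 6 applies.

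*Part* (b). Now $\psi_0,\psi_1$ are partial recursive. This permits a self-referential argument of the Kreisel–Lacombe–Shoenfield type [7]. By the recursion theorem there is a recursive function $y=y(i,m,z,a)$, for $i\le1$, with
$$\varphi_y(x)=\begin{cases}\varphi_z(x)&\text{if }\psi_i(y)\text{ converges within }x\text{ steps to a value other than }m,\\ \varphi_a(x)&\text{otherwise.}\end{cases}$$
Say that $(i,m,z,a)$ *switches* if $\psi_i(y)$ converges to a value other than $m$. It *switches well* if, in addition, $\varphi_z$ and $\varphi_a$ are defined and equal at all arguments below the number of steps of this computation. Both properties are recursively enumerable. If the tuple does not switch, then $\varphi_y=\varphi_a$. If it switches well, then $\varphi_y=\varphi_z$.

*The set $P$.* Let $P$ consist of all $a\in P_{01}$ such that, for all $i,m,z$,
$$(i,m,z,a)\text{ does not switch}\ \&\ \psi_{1-i}(a)<m\ \to\ \tau(\psi_{1-i}(a))\le m.\tag{10}$$
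Then $P\in\Pi_2$. Let $\varphi_a\in V_0\cap V_1$. If $(i,m,z,a)$ does not switch, then $y\in\Omega V_i$. So $\psi_i(y)$ is defined, equals $m$ and lies in $X_i$. Since $\psi_{1-i}(a)\in X$, property (II) gives (10). Together with (9), this shows $\Omega V_0\cap\Omega V_1\subseteq P$.

*A bounding function.* Let $F$ be the joint strategy for $V_0,V_1$. There is a total $K$-recursive $\beta$ such that
$$z\in\Omega V_i\ \&\ z\le s\ \&\ \tau(\psi_i(z))\le s\ \to\ \psi_{1-i}(F(\varphi_z))\le\beta(s),\tag{11}$$
whenever the value $\psi_{1-i}(F(\varphi_z))$ is defined.

To compute $\beta(s)$, consider each $i\le1$ and $z\le s$ for which $\psi_i(z)$ is defined and $\tau(\psi_i(z))\le s$. By (8), either $z\notin P_i$ or $F$ settles on $z$. Search with oracle $K$ until one of these is confirmed. In the second case, record the value of $\psi_{1-i}$ at the settled hypothesis, if it is defined. Let $\beta(s)$ be the maximum of $0$ and the recorded values.

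Choose $q_0$ to be at least $\tau(m)$ for each of the finitely many exceptions $m\in X$ in (III) for this $\beta$.

*The set $Q$.* For each $z$ and $i\le1$ define an index $z_i$. If $\psi_i(z)$ is defined and some tuple $(i,\psi_i(z),z,a')$ switches well, let $z_i=y(i,\psi_i(z),z,a')$ for the first such $a'$ found. Otherwise let $z_i=z$. Then $z_i$ is $K$-recursive in $z$, and always $\varphi_{z_i}=\varphi_z$.

Let $q(z)$ be the maximum of $z$, $q_0$ and all defined values among $\psi_i(z),\psi_i(z_i)$ for $i\le1$. Put
$$Q=\{z\mid\exists i\le1\ \exists w\in\{z,z_i\}\ [w\in P_i\ \&\ \tau(\psi_i(w))\le q(z)]\}.$$
Then $Q\in\Pi_2$, and $Q\subseteq\Omega V_0\cup\Omega V_1$ by (8).

*Verification.* Let $g=\varphi_z\in L(F)$ and $a=F(g)\in P$. We must show $z\in Q$. By (9), $g\in V_i$ for some $i$. Put $m=\psi_i(z)\in X_i$ and $m'=\psi_{1-i}(a)\in M_{1-i}$. These numbers are different, so one of the following cases holds.

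*Case 1: $(i,m,z,a)$ switches.* Since $\varphi_a=\varphi_z$ is total, it switches well. Hence $\psi_i(z_i)\neq\psi_i(z)$. Both values lie in $X_i$, because $z$ and $z_i$ are indices of $g\in V_i$. By (II), the $\tau$-value of the smaller is below the larger, and so below $q(z)$. Thus $z\in Q$.

*Case 2: $(i,m,z,a)$ does not switch and $m'<m$.* By (10), $\tau(m')<\infty$, so $g\in V_{1-i}$ by (8). Hence $z\in P_{01}$ by (9), and $P_{01}\subseteq Q$ by the choice of $q$.

*Case 3: $m<m'$.* If $\tau(m)<z$, then $z\in Q$. Otherwise (11) with $s=\tau(m)$ gives $m'\le\beta(\tau(m))$. So $m$ is one of the exceptions in (III), and $\tau(m)\le q_0$. Again $z\in Q$.

Lemma 6 now gives (b). ∎

Theorem 4(b) answers question (B).

**Conclusion 1.** *If $\mathrm{Ext}(U)$ contains every admissible degree other than $\mathbf o$, then it contains $\mathbf o$.*

Say that some admissible degrees, all different from $\mathbf o$, *enforce* $\mathbf o$ if every set having identifiable supersets in each of them has a plain superset. Theorem 4 bounds the number of degrees needed from above, and Theorem 3 bounds it from below.

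**Conclusion 2.** *The least number of degrees that can enforce $\mathbf o$ is two. If the index sets of the supersets are prescribed only up to $\equiv_{\lim}$, it is three.*

Finally, apply Theorem 3 to the sets $A_0,A_1$ of Theorem 4, obtaining $U$, $V_0$ and $V_1$. Suppose that an identifiable $V\supseteq U$ has $\Omega V\le_{\lim}\Omega V_0$ and $\Omega V\le_{\lim}\Omega V_1$. Then (9), with $V$ in place of both sets, gives $\Omega V\in\Pi_2$. This is impossible, since $U$ has no plain superset.

**Conclusion 3.** *There is a set $L(F)$ whose identifiable supersets have no least index set, under either $\le_1$ or $\le_{\lim}$.*

For the same sets, (9) gives $\Omega U\subseteq P_{01}\subseteq\Omega U_1$. Let $F$ identify $U_1$. Given $z$, search with oracle $K$ until $z\notin P_{01}$ is confirmed or the least $t$ at which $F$ settles on $z$ is found. This yields a total $K$-recursive $b$ with $F(g)+t_F(g)\le b(z)$ for every index $z$ of every $g\in U$.

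**Conclusion 4.** *Theorem 1 with $C=K$ becomes false if the premise of (6) is replaced by $\varphi_z=g$.*

The case distinction in Lemma 4 resembles Lachlan's argument on products of recursively enumerable sets [8]. It uses the enumerability in $K$ of the sets $S_e$, which the sets $X_i$ of Lemma 5 lack.
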